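\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\CIS}{\mathit{CIS}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}

\title{\bf An ordinal characterization of the Shapley value\\ for three or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgame sum-order preservation asks that the total payoff of the players common to two coalitions of equal size follow a prescribed ranking of coalitions. We leave the ranking unspecified and compare only coalitions that differ in one member. The resulting axiom excludes cycles of replacements in which the retained members never lose in total and gain at least once. On the class of all TU-games over an infinite universe of players, we prove that efficiency, the dummy player property, this axiom and its dual force the Shapley value in every game with at least three players. No additivity, symmetry, continuity or monotonicity is assumed. The four axioms are independent, and the conclusion fails for two players. For efficient values with the equal surplus increment property, we obtain two further results. The two order axioms, together with the dual increment property and the null game property, are equivalent to additivity and anonymity. If $r\ge2$ members are replaced at a time, the order axiom and homogeneity give exactly the weighted center of imputations values, with real weights, for each number of players above $r$.

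\medskip
\noindent{\bf AMS (2000) subject classification:} 91A12
\end{abstract}

\section{Introduction}

A cooperative game with transferable utility (TU-game) specifies a worth $v(S)$ for every coalition $S$ of a finite player set $N$, and a value divides $v(N)$ among the players. The Shapley value \cite{Shapley} pays average marginal contributions. The center of imputations (CIS) value \cite{DF} and its weighted version \cite{Hou},
\begin{equation}\label{eq:cis}
\CIS^\alpha_i(N,v)=\alpha_iv(\{i\})+\frac1{|N|}\Bigl(v(N)-\sum_{j\in N}\alpha_jv(\{j\})\Bigr),
\end{equation}
share a surplus equally. The CIS value has all $\alpha_i=1$, and the equal division value has all $\alpha_i=0$.

Recent work characterizes such values by how players fare in two overlapping coalitions of the same size. Navarro \cite{Navarro} obtains the equal division value by requiring that each common member be at least as well off in the coalition of higher worth. Lowing, Nakada and Navarro \cite{LNN} give variants of this axiom for the CIS value, the equal allocation of non-separable contributions (ENSC) value and the Shapley value. Shan and Kang \cite{SK} show that for $\CIS^\alpha$ it is enough to order the \emph{sum} of the payoffs of the common members. They ask whether the Shapley and ENSC values also follow from weaker order conditions, and what such conditions reveal about the relation between egalitarian and marginalist values.

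The axiom of Shan and Kang ranks coalitions by $v(S)-\sum_{j\in S}\alpha_jv(\{j\})$, so much of formula \eqref{eq:cis} is already written into it. In this paper we keep their sums and prescribe no ranking. We ask only that, in each game, \emph{some} ranking of coalitions tell whether the retained members gain, lose or break even in total when one member is replaced by an outsider. We call this \emph{ordinal sum-order preservation}. The dual axiom makes the same demand when a coalition shares what it adds to the other players, instead of what it earns alone. Both axioms hold for every efficient, additive and anonymous value.

Our main result (Theorem~\ref{thm:sh}) is that these two axioms can replace both additivity and symmetry in the classical characterization of the Shapley value. On the class of all games over an infinite universe, an efficient value that satisfies them and pays dummy players their individual worths is the Shapley value whenever there are at least three players. No regularity of the value is assumed.

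Second, we show that among efficient values that vanish on null games, additivity and anonymity together are equivalent to ordinal sum-order preservation, the equal surplus increment property of \cite{CL}, and their duals (Theorem~\ref{thm:add}).

Finally, we let $r\ge2$ members be replaced at once. Among efficient, homogeneous values with equal surplus increment, only the weighted CIS values then remain on games with more than $r$ players (Theorem~\ref{thm:cis}). The weights are real numbers that may depend on the number of players, and they appear in no axiom. The same argument gives the CIS and ENSC values. Thus the number of members replaced separates the Shapley value from the CIS family.

The closest earlier axiom is the balanced cycle contributions property of Kamijo and Kongo \cite{KK10}. For an efficient value, it says that the gains of the retained members add up to exactly zero along certain cycles of replacements. It holds for all linear symmetric values \cite{KK12}, and it gives the Shapley value together with efficiency and the null player out property \cite{KK10}. Like the potential of Hart and Mas-Colell \cite{HM}, it is a system of equations between payoffs, whereas our axiom involves only the signs of the gains. Young \cite{Young}, Casajus and Yokote \cite{CY} and Casajus \cite{Casajus} characterize the Shapley value by inequalities or signs, but their axioms tie payoffs to marginal contributions. Common rankings of coalitions, for individual payoffs, go back to Farrell and Scotchmer \cite{FS}; see also Pycia \cite{Pycia}. In \cite{CRV,GMW}, generalized weighted Shapley values are derived from the existence of equilibria in games where players add up their payoffs from several resources.

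Section~\ref{sec:prel} fixes notation and states the axioms. Section~\ref{sec:ax} proves the three theorems, and Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prel}

Players are drawn from an infinite set $U$. A \emph{game} $(N,v)$ consists of a finite nonempty set $N\subset U$ and a function $v:2^N\to\R$ with $v(\emptyset)=0$. The \emph{null game} is $\mathbf 0$, the subgame on $S$ is $v|_S$, and $v_{-i}=v|_{N\setminus\{i\}}$. A \emph{value} $\psi$ assigns a vector $\psi(N,v)\in\R^N$ to every game. We write $\psi(v)$ when $N$ is clear, $\psi(S,v)$ for $\psi(S,v|_S)$, and $\psi_P$ for $\sum_{i\in P}\psi_i$.

Let $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. The \emph{dividends} $c_T$ of $v$ are defined by $v=\sum_{\emptyset\ne T\subseteq N}c_Tu_T$. Player $i$ is a \emph{dummy} if $v(S\cup\{i\})=v(S)+v(\{i\})$ for all $S\not\ni i$. Equivalently, $c_T=0$ whenever $i\in T$ and $|T|\ge2$. A dummy of individual worth zero is a \emph{null player}. The Shapley value is $\Sh_i(v)=\sum_{T\ni i}c_T/|T|$. Put
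\[
L(v)=\sum_{|T|\ge2}\Bigl(1-\frac1{|T|}\Bigr)c_T,\qquad \pi(v)=\sum_{|T|\ge2}\frac{c_T}{|T|}.
\]
Up to the individual worths, $\pi$ is the potential of \cite{HM}. By checking on the games $u_T$ one finds
\begin{equation}\label{eq:sh}
\Sh_{N\setminus\{i\}}(v)=L(v)+\pi(v_{-i})+\sum_{j\ne i}v(\{j\}).
\end{equation}

The \emph{dual game} is $v^*(S)=v(N)-v(N\setminus S)$. We have $v^{**}=v$, and the dividends of $v^*$ are
\begin{equation}\label{eq:dualdiv}
c^*_R=(-1)^{|R|+1}\sum_{T\supseteq R}c_T .
\end{equation}
The \emph{dual value} is $\psi^*(N,v)=\psi(N,v^*)$. It is well known that $\Sh^*=\Sh$, and the ENSC value is $\CIS^*$.

The following axioms are standard. Each is required for all games.

\smallskip
{\bf Efficiency}, \ax{E}. $\psi_N(N,v)=v(N)$.

{\bf Dummy Player Property}, \ax{D}. If $i$ is a dummy, then $\psi_i(N,v)=v(\{i\})$.

{\bf Inessential Game Property}, \ax{IG}. If all players are dummies, then $\psi_i(N,v)=v(\{i\})$ for all $i$.

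{\bf Null Game Property}, \ax{NG}. $\psi(N,\mathbf 0)=0$.

{\bf Additivity}, \ax{A}. $\psi(N,v+w)=\psi(N,v)+\psi(N,w)$.

{\bf Homogeneity}, \ax{H}. $\psi(N,cv)=c\,\psi(N,v)$ for all $c\in\R$.

{\bf Anonymity}, \ax{AN}. Renaming the players by an injection $N\to U$ does not change their payoffs.

{\bf Equal Surplus Increment}, \ax{ESI}. Adding $t\in\R$ to $v(N)$, with all other worths fixed, adds $t/|N|$ to every payoff.

\smallskip
An \emph{$r$-replacement} in $(N,v)$ is a move $S\to T$ between coalitions with $|S|=|T|$, $|S\setminus T|=r$ and $P=S\cap T\ne\emptyset$. Its \emph{gain} is $\psi_P(T,v)-\psi_P(S,v)$. Our new axiom concerns the signs of these gains.

\smallskip
{\bf Ordinal Sum-Order Preservation}, $r$-\ax{OSP}. For every game $(N,v)$ there is a function $I:2^N\to\R$, called a \emph{ranking}, such that the gain of every $r$-replacement $S\to T$ has the same sign (positive, zero or negative) as $I(T)-I(S)$.

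\smallskip
We write \ax{OSP} for $1$-\ax{OSP}. As with ordinal potentials \cite{VN}, $r$-\ax{OSP} holds if and only if no game has a cycle of $r$-replacements with all gains nonnegative and at least one positive. Indeed, a ranking excludes such cycles. If there are none, let $I(S)$ count the coalitions from which $S$ can be reached by zero or more $r$-replacements of nonnegative gain.

For an axiom \ax{X}, we say that $\psi$ satisfies \ax{X}$^*$ if $\psi^*$ satisfies \ax{X}. Each of \ax{E}, \ax{D}, \ax{IG}, \ax{NG}, \ax{A} and \ax{AN} is equivalent to its dual. Since
\[
(v^*|_S)^*(R)=v\bigl(R\cup(N\setminus S)\bigr)-v(N\setminus S)\qquad(R\subseteq S),
\]
the axiom \ax{OSP}$^*$ excludes the same kind of cycle when each coalition $S$ applies $\psi$ to its contributions to $N\setminus S$.

\section{Axiomatizations}\label{sec:ax}

\subsection{Characterization of the Shapley Value by Ordinal Sum-Order Preservation}

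\begin{theorem}\label{thm:sh}
The Shapley value satisfies efficiency (\ax{E}), the dummy player property (\ax{D}), ordinal sum-order preservation (\ax{OSP}) and its dual (\ax{OSP}$^*$). Conversely, if a value $\psi$ satisfies these four axioms, then $\psi(N,v)=\Sh(N,v)$ for every game with $|N|\ge3$.
\end{theorem}

The proof enlarges, step by step, a class of games on which $\psi$ is known to be the Shapley value. The class is closed under duality. Proposition~\ref{prop:closure} shows that it is also closed under a certain recombination of subgames, and we then alternate the two operations.

Let $\psi$ satisfy the four axioms, and fix $n\ge3$. Two games are \emph{copies} of each other if some bijection between their player sets preserves the dividends of all coalitions with at least two members. Thus copies differ only by names and by an additive game. Copies have the same $L$ and $\pi$, and by \eqref{eq:dualdiv} their duals are copies. An $n$-player game is \emph{settled} if both $\psi$ and $\psi^*$ agree with $\Sh$ on all its copies. Since $\Sh^*=\Sh$, the dual of a settled game is settled.

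A \emph{state} is a pair $A=(w,\lambda)$, where $w$ is an $(n-1)$-player game, taken up to copies, and $\lambda\in\R$ is the \emph{level}. Put $A+t=(w,\lambda+t)$. Write $A\le B$ if $B=A+t$ for some $t\ge0$, and $A<B$ if moreover $t>0$. Let $Z_\lambda=(\mathbf 0,\lambda)$. In an $n$-player game $v$, the \emph{state of player $i$} is $(v_{-i},L(v))$. These $n$ states are the \emph{states of $v$}.

A \emph{chain} from $A$ to $B$ consists of settled games $g_1,\dots,g_m$, with $m\ge1$, and states $E_k,X_k$ of $g_k$, possibly equal, such that
\[
A\le E_1,\qquad X_k\le E_{k+1}\quad(1\le k<m),\qquad X_m\le B .
\]
Write $A\sim B$ if there is a chain in which all these relations are equalities, and $A\prec B$ if there is one in which at least one is strict. The relation $\sim$ is symmetric and transitive, and $\prec$ is transitive.

\begin{proposition}\label{prop:closure}
Let $A_i$, $i\in N$, be the states of an $n$-player game $(N,v)$. If $A_i-s\prec A_j+t$ for all distinct $i,j\in N$ and all $s,t>0$, then $v$ is settled. In particular, $v$ is settled if and only if $A_i\sim A_j$ for all $i,j\in N$.
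\end{proposition}

\begin{proof}
The second assertion follows from the first and the definition of $\sim$. Suppose the first fails. Copies have the same states, so we may assume that $\varphi(v)\ne\Sh(v)$ for some $\varphi\in\{\psi,\psi^*\}$. For a game $g$ and one of its players $k$, put
\[
\lambda_k(g)=L(g)+\Sh_k(g)-\varphi_k(g).
\]
By \ax{E} and \eqref{eq:sh}, the gain under $\varphi$ of a replacement $P\cup\{k\}\to P\cup\{l\}$ in any game $w$ is
\begin{equation}\label{eq:gain}
\lambda_l(w|_{P\cup\{l\}})-\lambda_k(w|_{P\cup\{k\}}).
\end{equation}
If $g$ is settled, then $\lambda_k(g)=L(g)$ for all $k$. For $v$, efficiency gives players $i,j$ with $\lambda_i(v)<L(v)<\lambda_j(v)$. By hypothesis there is a chain $g_1,\dots,g_m$ from $(v_{-i},\lambda_i(v))$ to $(v_{-j},\lambda_j(v))$ with a strict inequality.

We build a cyclic sequence of $n$-player sets, called teams, each carrying a game. In all these games a player $k\in N$ has individual worth $v(\{k\})$, and every other player has individual worth $0$. A copy of a given game on a team is then determined by assigning its roles to the members.
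\begin{itemize}
\item The team $N$ carries $v$. Replace $i$ by a new player to get $S_1$. The game in $E_1$ is a copy of $v_{-i}$, so $S_1$ can carry a copy of $g_1$ that agrees with $v$ on $N\setminus\{i\}$.
\item For $k<m$, replace a member of $S_k$ whose state is $X_k$ by a new player to get $S_{k+1}$. Let $S_{k+1}$ carry a copy of $g_{k+1}$ that agrees with the preceding game on $S_k\cap S_{k+1}$.
\item Let $S'$ consist of $N\setminus\{j\}$ and a new player. The game in $X_m$ is a copy of $v_{-j}$, so $S'$ can carry a copy of $g_m$ that agrees with $v$ on $N\setminus\{j\}$.
\item Take disjoint sets $F,F'$ of $n$ new players each. Pass from $S_m$ to $F$, then to $F'$, then to $S'$, each time in $n$ steps that hand over the roles of $g_m$ one by one. All these teams carry copies of $g_m$. Close the cycle by the step $S'\to N$.
\end{itemize}

The games of consecutive teams agree on their common players. We claim that all of them are subgames of one game. Consider the three stretches of the cycle
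\[
S_m,\dots,F,\dots,F';\qquad F,\dots,F',\dots,S';\qquad F',\dots,S',N,S_1,\dots,S_m,\dots,F .
\]
Within a stretch, no player who has left comes back. Let $R$ be a nonempty coalition. The teams containing $R$ all lie in the first stretch if $R$ meets $F$, in the second if $R$ meets $F'$, and in the third otherwise. Hence these teams are consecutive and give $R$ the same worth. Giving worth $0$ to the coalitions contained in no team proves the claim.

By \eqref{eq:gain}, the gains along the cycle are
\[
L(g_1)-\lambda_i(v),\quad L(g_2)-L(g_1),\ \dots,\ L(g_m)-L(g_{m-1}),\quad 0,\dots,0,\quad \lambda_j(v)-L(g_m).
\]
All are nonnegative and at least one is positive. This contradicts \ax{OSP} for $\varphi$.
\end{proof}

The case of three players needs its own argument, and it is the base of an induction.

\begin{proposition}\label{prop:three}
For $n=3$, every game is settled.
\end{proposition}

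\begin{proof}
\emph{Step 1: Games with a dummy are settled.}
Let $\varphi\in\{\psi,\psi^*\}$. Fix $d\in\R$ and an individual worth for every player in $U$. For distinct $i,j,k$, consider the game on $\{i,j,k\}$ with these individual worths, $c_{\{i,j\}}=d$, and all other dividends zero. Let $h(i,j;k)=\varphi_i-\Sh_i$ in this game. By \ax{E} and \ax{D},
\begin{equation}\label{eq:anti}
h(j,i;k)=-h(i,j;k).
\end{equation}
Now take the game on four players $i,j,k,l$ with the fixed individual worths, $c_{\{i,j\}}=c_{\{k,l\}}=d$, and all other dividends zero. Let $I$ be a ranking for $\varphi$. Replacing a dummy by a dummy has gain zero, so $I(\{i,j,k\})=I(\{i,j,l\})$ and $I(\{k,l,i\})=I(\{k,l,j\})$. The gain of $\{k,l,i\}\to\{i,j,k\}$ is
\[
h(i,j;k)-h(k,l;i).
\]
Interchanging $i$ with $j$, or $k$ with $l$, or both, gives three more gains. The four gains have the same sign, and by \eqref{eq:anti} their sum is zero. Hence $h(i,j;k)=h(k,l;i)$.

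Since $l$ can be chosen to avoid any two given values of $j$, it follows that $h(i,j;k)$ does not depend on $j$. Call it $h(i;k)$. By \eqref{eq:anti}, $h(i;k)=-h(j;k)$ for all distinct $i,j\ne k$. Applying this to the three pairs among three players gives $h=0$.

\medskip
\emph{Step 2: Changing the level.}
A two-player game is determined up to copies by the dividend $d$ of its grand coalition. Write the corresponding state of level $\lambda$ as $[\lambda,\rho]$, where $\rho=(6\lambda-d)/8$. Then
\[
[\lambda,\rho]+t=[\lambda+t,\rho+\tfrac34t],\qquad Z_\lambda=[\lambda,\tfrac34\lambda].
\]
For a game $v$ on $N=\{1,2,3\}$, let $d_i=c_{N\setminus\{i\}}$ and $e=c_N$. Its states are $[\lambda,\rho_i]$, with
\[
\lambda=\tfrac12(d_1+d_2+d_3)+\tfrac23e,\qquad \rho_i=\tfrac18(6\lambda-d_i).
\]
The map $(d_1,d_2,d_3,e)\mapsto(\lambda,\rho_1,\rho_2,\rho_3)$ is a bijection of $\R^4$, so we may denote the game, up to copies, by $\langle\lambda;\rho_1,\rho_2,\rho_3\rangle$. By \eqref{eq:dualdiv}, the dual has $d_i^*=-d_i-e$ and $e^*=e$. Hence $\lambda^*=-\lambda-e/6$ and $\rho_i^*=-\rho_i$. As $\rho_1+\rho_2+\rho_3=2\lambda+e/6$, we obtain
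\begin{equation}\label{eq:dual3}
\langle\lambda;\rho_1,\rho_2,\rho_3\rangle^*=\langle\lambda-\rho_1-\rho_2-\rho_3;\,-\rho_1,-\rho_2,-\rho_3\rangle .
\end{equation}

Call a set $G\subseteq\R$ \emph{linked at $\lambda$} if $[\lambda,\rho]\sim[\lambda,\sigma]$ for all $\rho,\sigma\in G$. We claim that
\begin{equation}\label{eq:shift}
\text{if $G$ is linked at $\lambda$ and $\rho,\tau\in G$, then $G$ is linked at $\lambda+\rho-\tau$.}
\end{equation}
Let $\sigma\in G$ and $\mu=\lambda-\rho-\sigma-\tau$. By Proposition~\ref{prop:closure}, $\langle\lambda;\rho,\sigma,\tau\rangle$ is settled, and hence so is its dual $\langle\mu;-\rho,-\sigma,-\tau\rangle$. By the same proposition, $\langle\mu;-\rho,-\sigma,-\rho\rangle$ is settled, and hence so is its dual $\langle\lambda+\rho-\tau;\rho,\sigma,\rho\rangle$. Thus $[\lambda+\rho-\tau,\rho]\sim[\lambda+\rho-\tau,\sigma]$ for all $\sigma\in G$, which proves \eqref{eq:shift}.

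For $c\in\R$, the game $8c\,u_{\{1,2\}}=\langle4c;3c,3c,2c\rangle$ is settled by Step~1. So $\{2c,3c\}$ is linked at $4c$, and by \eqref{eq:shift} also at $0$. Since $c$ is arbitrary, $\{(3/2)^k\rho:k\in\Z\}$ is linked at $0$ for every $\rho$. Let $\Gamma$ be the additive group generated by the numbers $(3/2)^{k+1}-(3/2)^k$, $k\in\Z$. It has arbitrarily small positive elements, so it is dense in $\R$. Repeated use of \eqref{eq:shift} gives
\begin{equation}\label{eq:scale}
[\lambda,\rho]\sim[\lambda,(3/2)^k\rho]\qquad\text{whenever }\lambda\in\rho\Gamma\text{ and }k\in\Z .
\end{equation}
The group $\Gamma$ contains $1/3$ and hence $4/3$. So, with $\Theta=\{\frac34(3/2)^k:k\in\Z\}$,
\begin{equation}\label{eq:anchor}
Z_\lambda\sim[\lambda,\theta\lambda]\qquad\text{for all }\lambda\in\R\text{ and }\theta\in\Theta .
\end{equation}

\emph{Step 3: If $A=[\lambda,\rho]$ with $\lambda>0$ and $\rho\ge0$, then $A-s\prec Z_\lambda\prec A+s$ for all $s>0$.}
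The ratio $(\lambda+t)/(\rho+\frac34t)$ is either identically $4/3$, or continuous and strictly monotone on every interval where it is defined. Hence \eqref{eq:scale} applies to $A+t$ for a dense set of real $t$.

Choose $t\in(0,s)$ such that \eqref{eq:scale} applies to $A+t$, and put $\mu=\lambda+t$. Then $A+t\sim[\mu,\tau]$ for some $\tau$ with $0<\frac43\tau<t$. As $x$ increases from $0$ to $\frac43\tau$, the ratio $(\tau-\frac34x)/(\mu-x)$ moves continuously from a positive number to $0$. So it lies in $\Theta$ for some such $x$. By \eqref{eq:anchor},
\[
Z_\lambda<Z_{\mu-x}\sim[\mu,\tau]-x\le[\mu,\tau]\sim A+t<A+s .
\]

Next choose $t\in(0,\min\{s,\lambda\})$ such that \eqref{eq:scale} applies to $A-t$, and put $\mu=\lambda-t$. Then $A-t\sim[\mu,\tau]$ for numbers $\tau$ with $|\tau|$ arbitrarily small. Fix $\theta\in\Theta$ with $\theta<3t/(4\lambda)$, and take $|\tau|$ so small that $\tau/\mu<\theta<(\tau+\frac34t)/\lambda$. By the intermediate value theorem, $(\tau+\frac34x)/(\mu+x)=\theta$ for some $x\in(0,t)$. By \eqref{eq:anchor},
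\[
A-s<A-t\sim[\mu,\tau]<[\mu,\tau]+x\sim Z_{\mu+x}<Z_\lambda .
\]

\emph{Step 4: Conclusion.}
By Step~3 and Proposition~\ref{prop:closure}, $\langle1;\rho_1,\rho_2,\rho_3\rangle$ is settled whenever all $\rho_i\ge0$. So $[0,\infty)$ is linked at $1$, and by \eqref{eq:shift} at every level. Therefore every game with all $\rho_i\ge0$ is settled. By \eqref{eq:dual3}, so is every game with all $\rho_i\le0$, and hence $(-\infty,0]$ is linked at every level. The two half-lines share the point $0$, so $\R$ is linked at every level. By Proposition~\ref{prop:closure}, every game is settled.
\end{proof}

For more players we need a fact from linear algebra. Put
\[
x_i(v)=\Sh_i(v)-v(\{i\}),\qquad z_i(v)=\Sh_i(v)-v^*(\{i\}).
\]
Then $x(v^*)=z(v)$ and $z(v^*)=x(v)$. From $v^*(\{i\})=\sum_{T\ni i}c_T$ and from \eqref{eq:sh} we get
\begin{equation}\label{eq:xz}
z_i(v)=L(v_{-i})-L(v),\qquad \sum_{j\ne i}x_j(v)=L(v)+\pi(v_{-i}).
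\end{equation}

\begin{proposition}\label{prop:ext}
Let $N=\{1,\dots,n\}$ with $n\ge4$, and let $w$ be a game on $N\setminus\{1\}$. There is a game $v$ on $N$ with $v_{-1}=w$ for which $x_1(v),\dots,x_n(v),z_2(v),\dots,z_n(v)$ take any prescribed values.
\end{proposition}

\begin{proof}
The dividends $c_T$ with $T=\{1\}\cup R$ and $\emptyset\ne R\subseteq N\setminus\{1\}$ are free. Such a dividend adds $c_T/|T|$ to $x_j$ and $-|R|c_T/|T|$ to $z_j$ for each $j\in T$. If the resulting affine map to $\R^{2n-1}$ is not onto, there is a nonzero vector $(p_1,\dots,p_n,q_2,\dots,q_n)$ with
\[
p_1+\sum_{j\in R}p_j=|R|\sum_{j\in R}q_j\qquad\text{for all such }R.
\]
Singletons give $p_j=q_j-p_1$ for $j\ge2$. Substituting this, we find $\sum_{j\in R}q_j=-p_1$ whenever $|R|\ge2$. As $n\ge4$, every $j\ge2$ lies in a three-element set $R$, and comparing $R$ with $R\setminus\{j\}$ gives $q_j=0$. Then $p=0$ as well, a contradiction.
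\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sh}]
\textbf{Existence.} The Shapley value satisfies \ax{E} and \ax{D}. By \eqref{eq:sh}, $I(S)=L(v|_S)$ is a ranking, so \ax{OSP} holds. Since $\Sh^*=\Sh$, so does \ax{OSP}$^*$.

\medskip
\textbf{Uniqueness.} We use induction on $n$, for all infinite universes at once. Proposition~\ref{prop:three} covers $n=3$, so let $n\ge4$.

Fix $k\in U$ and $a\in\R$. For a game $(S,w)$ with $k\notin S$, let $w^+$ be obtained by adding $k$ as a dummy of individual worth $a$. Put $\chi_i(S,w)=\psi_i(S\cup\{k\},w^+)$ for $i\in S$. Player $k$ always receives $a$, so $\chi$ is a value on the universe $U\setminus\{k\}$ that inherits \ax{E}, \ax{D} and \ax{OSP}. Since $(w^+)^*=(w^*)^+$, it also inherits \ax{OSP}$^*$. By induction, $\chi=\Sh$ for $n-1$ players. Hence $\psi=\Sh$ on the $n$-player games with a dummy. This class is closed under copies and duals, so all its games are settled.

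Call a state $(w,\lambda)$ \emph{anchored} if $(w,\lambda)\sim Z_\lambda$. If a settled game has one anchored state, then all its states are anchored. By Proposition~\ref{prop:closure}, a game whose states are all anchored is settled. It therefore suffices to show that every state is anchored.

\emph{Case 1: $w$ has a dummy.} Let $C$ be the set of its other players that are not dummies, and use induction on $|C|$. If $C=\emptyset$, then $(w,\lambda)=Z_\lambda$, which is a state of the settled game $2\lambda u_{\{1,2\}}$. Otherwise extend $w$ to a game $g$ by adding a new player $p$ and a single new dividend $c_{C\cup\{p\}}$, chosen so that $L(g)=\lambda$. The game $g$ has a dummy, so it is settled. For $i\in C$, all players of $g_{-i}$ outside $C\setminus\{i\}$ are dummies, so the state of $i$ is anchored by induction. Hence so is the state of $p$, which is $(w,\lambda)$.

\emph{Case 2: $\lambda=L(w)$.} Add a null player $p$ to $w$. The resulting game is settled, the state of $p$ is $(w,\lambda)$, and the other states are anchored by Case~1. So $(w,\lambda)$ is anchored. By \eqref{eq:xz}, this means that in any $n$-player game $v$,
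\begin{equation}\label{eq:rule1}
\text{the state of $i$ is anchored if }z_i(v)=0 .
\end{equation}

\emph{Case 3: $\lambda=-\pi(w)$.} By Proposition~\ref{prop:ext}, choose $v$ with $v_{-1}=w$, $x(v)=0$ and $z_2(v)=0$. By \eqref{eq:xz}, the state of player $1$ is $(w,\lambda)$. Since $z(v^*)=0$, all states of $v^*$ are anchored by \eqref{eq:rule1}. So $v^*$ is settled, and hence so is $v$. In $v$, the state of player $2$ is anchored by \eqref{eq:rule1}, and therefore so is $(w,\lambda)$. By \eqref{eq:xz}, this means that in any $n$-player game $v$,
\begin{equation}\label{eq:rule2}
\text{the state of $i$ is anchored if }\sum_{j\ne i}x_j(v)=0 .
\end{equation}

\emph{Case 4: $w$ and $\lambda$ are arbitrary.} By Proposition~\ref{prop:ext}, choose $v$ with $v_{-1}=w$ and
\[
x_2(v)=\lambda+\pi(w),\quad x_j(v)=0\ \ (j\ne2),\qquad z_3(v)=\lambda-L(w),\quad z_j(v)=0\ \ (j\ne1,3).
\]
By \eqref{eq:xz}, $L(v)=\lambda$ and $z_1(v)=L(w)-\lambda$, so $\sum_{j\ne2}z_j(v)=0$. In $v^*$, the state of player $2$ is thus anchored by \eqref{eq:rule2}, and the other states are anchored by \eqref{eq:rule1}. So $v^*$ and $v$ are settled. In $v$, the state of player $2$ is anchored by \eqref{eq:rule1}. Hence so is the state of player $1$, which is $(w,\lambda)$.
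\end{proof}

The restriction $|N|\ge3$ is needed. Take positive numbers $\omega_i$, $i\in U$, not all equal. On two-player games let
\[
\psi_i(\{i,j\},v)=v(\{i\})+\frac{\omega_i}{\omega_i+\omega_j}\,c_{\{i,j\}},
\]
and let $\psi=\Sh$ on all other games. Pairs are ranked by $c_{\{i,j\}}/(\omega_i+\omega_j)$, and $\psi^*$ has the same form with weights $1/\omega_i$. So all four axioms hold.

None of the axioms can be dropped. Each of the following values satisfies three of them and differs from $\Sh$ for every number of players $n\ge3$.
\begin{enumerate}
\item The value $\psi^1_i(N,v)=v(\{i\})$ satisfies all but \ax{E}. All its gains are zero, and a ranking for its dual is $\sum_{k\in S}\bigl(v(S)-v(S\setminus\{k\})\bigr)-v(S)$.
\item The equal division value satisfies all but \ax{D}. It is self-dual and has the ranking $v(S)$.
\item Let $f_w(\mu)=\mu$ if the game $w$ has a dummy, and $f_w(\mu)=2\mu-L(w)$ otherwise. For $|N|\ge3$, let $\mu(v)$ be the unique solution of $\sum_{i\in N}f_{v_{-i}}(\mu)=|N|L(v)$, and put
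\[
\psi^3_i(N,v)=\Sh_i(v)+L(v)-f_{v_{-i}}(\mu(v)).
\]
For $|N|\le2$, put $\psi^3=\Sh$. This value is efficient. Each $f_w$ is strictly increasing, so $\mu(v|_S)$ is a ranking by \eqref{eq:sh}. If $v$ has a dummy, then $f_{v_{-i}}(L(v))=L(v)$ for all $i$, so $\psi^3(v)=\Sh(v)$ and \ax{D} holds. For $v=u_{N\setminus\{1\}}+u_N$, the equality $\psi^3(v)=\Sh(v)$ would require $\mu(v)=L(v)=L(v_{-1})$, which is false. Hence $\psi^3$ satisfies all but \ax{OSP}$^*$.
\item The dual of $\psi^3$ satisfies all but \ax{OSP}.
\end{enumerate}

\subsection{Characterization of the Additive and Anonymous Values}

We now drop the dummy player property. Under equal surplus increment, a ranking can be chosen to measure the gains exactly.

\begin{proposition}\label{prop:exact}
Let $\psi$ satisfy \ax{ESI} and $r$-\ax{OSP}. For every game $(N,v)$ there is a function $J:2^N\to\R$ such that every $r$-replacement $S\to T$ has gain $J(T)-J(S)$.
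\end{proposition}

\begin{proof}
Reversing a replacement changes the sign of its gain. So it suffices to show that the gains sum to zero along any cycle $S_1\to\dots\to S_m\to S_1$ of distinct coalitions, say of size $n$. Add $t_k$ to $v(S_k)$ for each $k$. By \ax{ESI}, the gain of the $k$th step changes by $\frac{n-r}{n}(t_{k+1}-t_k)$, with indices modulo $m$. We can thus choose the $t_k$ so that every gain equals the mean of the original gains. By $r$-\ax{OSP} in the new game, this mean is zero.
\end{proof}

\begin{theorem}\label{thm:add}
An efficient value satisfies additivity (\ax{A}) and anonymity (\ax{AN}) if and only if it satisfies \ax{NG}, \ax{ESI}, \ax{ESI}$^*$, \ax{OSP} and \ax{OSP}$^*$.
\end{theorem}

\begin{proof}
Let $n=|N|\ge2$. Let $e_R$ be the game in which $R$ has worth $1$ and all other coalitions have worth $0$.

\textbf{Necessity.} Let $\psi$ satisfy \ax{E}, \ax{A} and \ax{AN}. For $\emptyset\ne R\subsetneq N$, $i\in R$ and $j\in N\setminus R$, put
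\begin{equation}\label{eq:f}
f^N_R(x)=\psi_i(N,xe_R)-\psi_j(N,xe_R).
\end{equation}
This function is additive and depends only on $n$ and $|R|$. Expanding $v$ in the games $e_R$ gives, as in the linear case \cite{RVZ},
\begin{equation}\label{eq:form}
\psi_i(N,v)=\frac{v(N)}n+\sum_{\emptyset\ne R\subsetneq N}\Bigl(1-\frac{|R|}n\Bigr)f^N_R(v(R))-\sum_{\emptyset\ne R\subseteq N\setminus\{i\}}f^N_R(v(R)).
\end{equation}
So \ax{NG} and \ax{ESI} hold. Moreover, $v(N)-\psi_i(N,v)$ is a term independent of $i$ plus a term determined by $v_{-i}$. The first term, evaluated on subgames, is a ranking, so \ax{OSP} holds. The same argument applies to $\psi^*$.

\medskip
\textbf{Sufficiency.} Fix $N$ and a set $K$ of $n-1$ other players. Extend a game $v$ on $N$ to $N\cup K$ by null players, and take $J$ from Proposition~\ref{prop:exact}. For $|P|=n-1$, the number $b(P)=\psi_P(S,v)-J(S)$ is the same for all $n$-player sets $S\supset P$. In particular,
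\[
b(P)-b(P')=\psi_P(P\cup P',v)-\psi_{P'}(P\cup P',v)\qquad\text{if }|P|=|P'|=n-1\text{ and }|P\cup P'|=n .
\]
Moving from $N\setminus\{i\}$ to $K$ one player at a time shows that $b(N\setminus\{i\})-b(K)$ depends only on $v_{-i}$. By \ax{E}, and by the same argument for $\psi^*$ at $v^*$, we can write
\[
\psi_i(N,v)=a(v)-b_i(v)=a'(v)-b'_i(v)\qquad(i\in N).
\]
Here $b_i$ depends only on the worths $v(R)$ with $i\notin R$, and $b_i'$ depends only on the differences $v(N)-v(R)$ with $i\in R$.

The function $\Delta=a-a'$ equals $b_i-b_i'$ for every $i$. Given distinct nonempty coalitions $R$ and $R'$, some $i$ lies in exactly one of them. So the change in $\Delta$ caused by changing $v(R)$ does not depend on $v(R')$. Hence
\[
\Delta(v)=\Delta(\mathbf 0)+\sum_{\emptyset\ne R\subseteq N}f^N_R(v(R))
\]
for some functions with $f^N_R(0)=0$. Separating the coalitions that contain $i$ from the others gives
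\[
b_i(v)=b_i(\mathbf 0)+\sum_{R\not\ni i}f_R^N(v(R)),\qquad b'_i(v)=b'_i(\mathbf 0)-\sum_{R\ni i}f^N_R(v(R)).
\]
By \ax{NG} and \ax{E}, the first identity yields \eqref{eq:form}, and therefore \eqref{eq:f}. The second sum is unchanged when the same $t$ is added to all $v(R)$ with $i\in R$. These worths vary independently, so $f_R^N(x+t)-f_R^N(x)$ does not depend on $x$. Thus every $f_R^N$ is additive, and \ax{A} holds.

To prove \ax{AN}, let $i\in R$, $j\in N\setminus R$ and $k\notin N$. Put $N'=(N\setminus\{j\})\cup\{k\}$ and $N''=(N\setminus\{i\})\cup\{k\}$. In the game $xe_R$ on $N\cup\{k\}$, the subgame on $N''$ is null. By \ax{E}, \ax{NG} and \eqref{eq:f}, the cycle $N\to N'\to N''\to N$ has total gain $f_R^{N'}(x)-f_R^N(x)$, which is zero by Proposition~\ref{prop:exact}. So $f_R^N$ is unchanged when a member of $N\setminus R$ is replaced by an outsider.

Since $e_R^*=-e_{N\setminus R}$, the function \eqref{eq:f} for $\psi^*$ and the coalition $N\setminus R$ is again $f_R^N$. Applying the last paragraph to $\psi^*$ shows that $f_R^N$ is also unchanged when a member of $R$ is replaced. It therefore depends only on $n$ and $|R|$, and \eqref{eq:form} gives \ax{AN}.
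\end{proof}

\subsection{Characterization of the Weighted CIS Values by Multiple Replacements}

\begin{theorem}\label{thm:cis}
Fix $r\ge2$, and let $\psi$ satisfy efficiency (\ax{E}) and equal surplus increment (\ax{ESI}).
\begin{enumerate}
\item[\textup{(i)}] Suppose that $\psi$ satisfies \ax{H}. Then it satisfies $r$-\ax{OSP} if and only if, for every $n>r$, there is $\alpha\in\R^U$ such that $\psi=\CIS^\alpha$ on all $n$-player games.
\item[\textup{(ii)}] Suppose that $\psi$ satisfies \ax{IG}. Then it satisfies $r$-\ax{OSP} if and only if $\psi=\CIS$ on all games with more than $r$ players.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Existence.} Only coalitions with more than $r$ members admit $r$-replacements. By \eqref{eq:cis}, the function $v(S)-\sum_{j\in S}\alpha_jv(\{j\})$ is a ranking for $\CIS^\alpha$.

\medskip
\textbf{Uniqueness.} Fix $n>r$ and an $n$-player game $(N,v)$. Add $2n$ null players, and take $J$ from Proposition~\ref{prop:exact}. Let $|P|=n-r$. For any two $n$-player sets containing $P$, there is a third that meets each of them exactly in $P$. So $b(P)=\psi_P(S,v)-J(S)$ is the same for all $n$-player sets $S\supset P$. For distinct $i,j\in S$ and any $Q\subseteq S\setminus\{i,j\}$ with $|Q|=n-r-1$, we get
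\[
\psi_i(S,v)-\psi_j(S,v)=b(Q\cup\{i\})-b(Q\cup\{j\}).
\]
Two $n$-player sets that contain $i,j$ and differ in one member share $n-3\ge n-r-1$ other members. We can use the same $Q$ for both, so the left side is the same for all $S\supseteq\{i,j\}$.

In particular, we may take $S$ to consist of $i$, $j$ and $n-2$ of the null players. The same null players can be added to any two given games. Hence, over all $n$-player games containing $i$ and $j$, the difference $\psi_i-\psi_j$ depends only on the subgame on $\{i,j\}$. For a third player $k$ it equals $(\psi_i-\psi_k)-(\psi_j-\psi_k)$, so it does not depend on $v(\{i,j\})$ either. Thus
\[
\psi_i(N,v)-\psi_j(N,v)=\delta_{ij}\bigl(v(\{i\}),v(\{j\})\bigr),\qquad\text{where}\quad \delta_{ij}(x,y)=\delta_{ik}(x,0)-\delta_{jk}(y,0)
\]
for all distinct $i,j,k\in U$.

Under \ax{H}, we have $\delta_{ik}(x,0)=\alpha_{ik}x$ for some real $\alpha_{ik}$. Setting $y=0$ shows that $\alpha_{ij}=\alpha_{ik}$; call this number $\alpha_i$. Then $\delta_{ij}(x,y)=\alpha_ix-\alpha_jy$. Under \ax{IG}, additive games give $\delta_{ij}(x,y)=x-y$. In both cases \ax{E} completes the proof.
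\end{proof}

Applying part (ii) to $\psi^*$ shows that, for $r\ge2$, the axioms \ax{E}, \ax{IG}, \ax{ESI}$^*$ and $r$-\ax{OSP}$^*$ characterize the ENSC value on games with more than $r$ players. Part (ii) also shows that the Shapley value violates $r$-\ax{OSP} for every $r\ge2$.

\section{Concluding remarks}\label{sec:concl}

Sum-order preservation keeps much of its force when no ranking is prescribed. With efficiency and the dummy player property, the absence of cycles of single replacements, for a value and for its dual, determines the Shapley value for three or more players. With efficiency, equal surplus increment and the inessential game property, the absence of cycles of double replacements determines the CIS value on the same games.

Three questions about Theorem~\ref{thm:sh} remain open. Its proof uses replacements of gain zero, and we do not know whether it is enough to exclude the cycles in which every gain is positive. We also do not know whether the dummy player property can be weakened to the null player property. Lastly, the auxiliary games need not be superadditive, so a version for superadditive or convex games would require a different construction.

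\begin{thebibliography}{99}

\bibitem{CL} Calleja, P., Llerena, F., 2017. Rationality, aggregate monotonicity and consistency in cooperative games: some (im)possibility results. \emph{Social Choice and Welfare} 48, 197--220.

\bibitem{Casajus} Casajus, A., 2018. Sign symmetry vs symmetry: Young's characterization of the Shapley value revisited. \emph{Economics Letters} 169, 59--62.

\bibitem{CY} Casajus, A., Yokote, K., 2017. Weak differential marginality and the Shapley value. \emph{Journal of Economic Theory} 167, 274--284.

\bibitem{CRV} Chen, H.-L., Roughgarden, T., Valiant, G., 2010. Designing network protocols for good equilibria. \emph{SIAM Journal on Computing} 39, 1799--1832.

\bibitem{DF} Driessen, T., Funaki, Y., 1991. Coincidence of and collinearity between game theoretic solutions. \emph{OR Spektrum} 13, 15--30.

\bibitem{FS} Farrell, J., Scotchmer, S., 1988. Partnerships. \emph{Quarterly Journal of Economics} 103, 279--297.

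\bibitem{GMW} Gopalakrishnan, R., Marden, J.R., Wierman, A., 2014. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research} 39, 1252--1296.

\bibitem{HM} Hart, S., Mas-Colell, A., 1989. Potential, value, and consistency. \emph{Econometrica} 57, 589--614.

\bibitem{Hou} Hou, D., Han, W., Xu, G., Feng, Y., 2024. A generalization of the CIS value for cooperative cost games. \emph{4OR} 22, 17--30.

\bibitem{KK10} Kamijo, Y., Kongo, T., 2010. Axiomatization of the Shapley value using the balanced cycle contributions property. \emph{International Journal of Game Theory} 39, 563--571.

\bibitem{KK12} Kamijo, Y., Kongo, T., 2012. Whose deletion does not affect your payoff? The difference between the Shapley value, the egalitarian value, the solidarity value, and the Banzhaf value. \emph{European Journal of Operational Research} 216, 638--646.

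\bibitem{LNN} Lowing, D., Nakada, S., Navarro, F., 2025. Sub-game order preservation and values for TU-games. Working paper, hal-05153554.

\bibitem{Navarro} Navarro, F., 2025. Cooperative games with types, outside options, and the egalitarian value. \emph{Mathematical Social Sciences} 134, 42--49.

\bibitem{Pycia} Pycia, M., 2012. Stability and preference alignment in matching and coalition formation. \emph{Econometrica} 80, 323--362.

\bibitem{RVZ} Ruiz, L.M., Valenciano, F., Zarzuelo, J.M., 1998. The family of least square values for transferable utility games. \emph{Games and Economic Behavior} 24, 109--130.

\bibitem{SK} Shan, E., Kang, L., 2026. Three characterizations of the weighted center of imputations value. arXiv:2606.05582.

\bibitem{Shapley} Shapley, L.S., 1953. A value for $n$-person games. In: Kuhn, H.W., Tucker, A.W. (Eds.), \emph{Contributions to the Theory of Games}, Vol.~2. Princeton University Press, pp.~307--317.

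\bibitem{VN} Voorneveld, M., Norde, H., 1997. A characterization of ordinal potential games. \emph{Games and Economic Behavior} 19, 235--242.

\bibitem{Young} Young, H.P., 1985. Monotonic solutions of cooperative games. \emph{International Journal of Game Theory} 14, 65--72.

\end{thebibliography}

\end{document}
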